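# How Many Plants Does a Product Need? A Logarithmic Law for Fill Rate Targets under Independent Bounded Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm can meet given fill rate targets by using every plant–product link that is technically possible. How many of these links must it keep to meet the same targets with almost the same capacity? We answer this question for arbitrary networks. Suppose that demands are independent, that no demand can exceed $R$ times the capacity of the smallest open plant, and that every target is at most $1-\delta$. We prove that if each capacity is multiplied by $1+\epsilon$, then $O(R\epsilon^{-4}\log(R/(\epsilon\delta)))$ plants per product suffice to meet every individual target exactly. The bound does not depend on the size or shape of the network.

The dependence on the service level is nearly optimal in the worst case. For every $\xi>0$ there are instances with i.i.d. demands and $R=1$ in which $\log^{1-\xi}(1/\delta)$ links per product force an unbounded increase in capacity, even after capacity is re-optimized. Independence cannot be dropped. With $n$ products and arbitrary dependence, the worst-case increase in total capacity is a factor of order $n^{1/2}$ with one plant per product and $n^{1/3}$, up to a logarithm, with two. It is at least $n^{1/4-o(1)}$ with any $n^{o(1)}$ plants per product.

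*Key words:* Process Flexibility; Sparse Design; Capacity Configuration; Fill Rate Targets; Priority Rules

## 1. Introduction

A plant can make a product only after it has been equipped and certified for it. Certification is expensive, and for many plant–product pairs it is impossible. A planner therefore chooses a few of the possible links, and then installs enough capacity to keep the service promise made for each product.

Lyu et al. (2019) solved the second half of this problem. They characterized the fill rates that a given network and capacity profile can deliver, and showed that priority lists drawn before demand is observed are enough to deliver them. Their experiments suggest that few links are needed. With 20 products and a 99% target, a long chain required 2.10% more capacity than full flexibility, whereas dedicated plants required 35.49% more. They proposed studying sparse design from this point of view. Their own semiconductor case, in which no plant is certified for every product, shows why the starting network should be arbitrary. This leads to our question: **In an arbitrary network, how many plants must each product keep in order to meet its fill rate target with almost no extra capacity?**

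Existing guarantees for sparse designs bound total expected lost sales. A fill rate contract asks for more in two ways. It binds each product separately, so losses cannot be concentrated on a few products. It also concerns rare events: a design that loses an extra 1% of demand is of no use when the target is 99.99%. The links that matter may be used very seldom, and different links may matter in different rare scenarios.

Our contributions are as follows.

(1) For independent demands that are at most $R$ times the smallest positive capacity, we construct a subnetwork that meets all targets with capacities scaled by $1+\epsilon$ (Theorem 1). For fixed $R$ and $\epsilon$, it has $O(\log(1/\delta))$ plants per product, where $1-\delta$ is the highest target. In this sense, each further "nine" of service costs a constant number of plants.

(2) When independent demands are bounded and of comparable size, and targets are at least $1/2$, we remove the condition on plant sizes. Then $O(\log^2(1/\delta))$ plants per product bring the capacity cost within $1+\epsilon$ of the optimum for the whole network (Corollary 1).

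(3) We show that the exponent of the logarithm in Theorem 1 cannot be lowered. With any smaller exponent, the worst-case capacity premium is unbounded (Theorem 2).

(4) For dependent demands we find the exact polynomial order of the worst-case premium for single, dual and triple sourcing. No subpolynomial number of plants per product avoids a polynomial premium (Theorem 3).

Section 2 reviews related work. Section 3 gives the model, the main theorem and the design. Section 4 gives the lower bound, Section 5 treats dependent demands, and Section 6 concludes. The proofs are in the Appendix.

## 2. Literature Review

The theory of sparse flexibility began with Jordan and Graves (1995). Chou et al. (2010) and Simchi-Levi and Wei (2012) analyzed the long chain, and Chou et al. (2011) introduced expander designs. Chen et al. (2015, 2019) showed that $O(\log(1/\epsilon))$ links per node recover a $1-\epsilon$ fraction of the sales of full flexibility. Li et al. (2026) found the sharp constant for balanced systems with bounded demands. These designs may link any plant to any product, and their guarantees concern total sales at fixed capacity.

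Individual service targets are treated by Zhong et al. (2018) for one pooled resource, by Lyu et al. (2019) for networks, and by Jiang et al. (2023) for more general service measures. In these papers the network is given. Lyu et al. use the demand independence of their priority lists to obtain truthful reporting. We use it to control how demand fluctuations spread through the network.

Sparse subgraphs of arbitrary graphs are studied under the name of stochastic matching. For independent edge failures, Behnezhad et al. (2020) preserve a $1-\epsilon$ fraction of the expected matching with bounded degree, and Azarmehr et al. (2024) and Behnezhad (2026) improve the degree. Behnezhad (2026) also shows that the degree must grow at least like $1/\epsilon$. Farhadi et al. (2022) allow vertices to fail. For independent vertex arrivals, Ahmadian et al. (2026) show that local menus of size $k$ lose an $O(k^{-1/2})$ fraction of the expected matching, and that this is nearly tight. To reduce the loss to $\delta$, such guarantees need a degree at least polynomial in $1/\delta$, and they control only the total. We spend a fixed percentage of extra capacity and obtain a logarithmic degree, with a guarantee for every product.

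We borrow one architectural idea from that literature. Heavily used edges are kept, the problem is solved again on them with the same marginals and less dependence, and the remainder is spread over lightly used edges (Behnezhad et al. 2019, 2020). The new ingredients are the use of priority rules for the second solution, and a comparison with inflated demand that gives exponential tail bounds without lowering any target. The proof of the tail bound follows the coordinate-by-coordinate method of Maurey (1991) and Talagrand (1995). Our rounding step is a variant of that of Shmoys and Tardos (1993).

Our lower bounds are related to Ruzsa–Szemerédi graphs, a known obstacle to sparsifying matchings (Goel et al. 2012). In particular, the use of the parallelogram law in Theorem 2 follows Alon et al. (2012). The additional task here is to realize the obstacle with i.i.d. demands and freely chosen capacities.

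## 3. Model Formulation and Sparse Design

### 3.1. Problem Definition

A network $G$ is a bipartite graph on a set $I$ of $n$ products and a set $J$ of plants. We write $\Gamma(i)$ and $\Gamma(U)$ for the plants adjacent to a product $i$ or to a set $U$ of products. Product $i$ has demand $X_i\ge0$ with mean $\mu_i>0$. Plant $j$ has capacity $S_j\ge 0$ and is *open* if $S_j>0$. We write $S(T)=\sum_{j\in T}S_j$. All logarithms are natural.

After demand is observed, a policy sends $D_{ji}\ge0$ along each link, with $\sum_jD_{ji}\le X_i$ and $\sum_iD_{ji}\le S_j$. The targets $\beta\in[0,1]^I$ are *attainable* in $(G,S)$ if some policy satisfies

$$\mathbf E\sum_j D_{ji}\ge\beta_i\mu_i\qquad\text{for all } i.$$

Given unit costs $c_j>0$, let $\mathrm{OPT}(G)$ be the least value of $\sum_jc_jS_j$ for which $\beta$ is attainable. This is the model of Lyu et al. (2019).

A *priority list* is an ordering of the products. It serves the first product as fully as possible, then the second as fully as possible subject to that, and so on. Let $f_U(x,S)$ be the maximum flow to the products in $U$ when demand is $x$.

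**FACT 1 (Lyu et al. 2019).** *The targets are attainable if and only if $\mathbf E f_U(X,S)\ge\sum_{i\in U}\beta_i\mu_i$ for all $U\subseteq I$. In that case they are attained by a random priority list that is independent of demand.*

Lyu et al. obtain the list as a limit of sampled lists. The exact form above holds because $\mathbf Ef_U$ is a polymatroid rank function. Every point of its polymatroid is dominated by a convex combination of greedy vertices, and each such vertex is the expected service vector of one list.

### 3.2. Logarithmically Many Plants Suffice

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\in(0,1/2]$ and $R\ge1$. Suppose that*

- *the demands are independent;*
- *$X_i\le RS_j$ almost surely, for every product $i$ and every open plant $j$;*
- *the targets are attainable in $(G,S)$, and $\beta_i\le1-\delta$ for all $i$.*

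*Then $G$ has a subnetwork $H$ in which every product is linked to at most*

$$C\,R\,\epsilon^{-4}\log\frac{R}{\epsilon\delta}$$

*plants, such that the same targets are attainable in $(H,(1+\epsilon)S)$.*

Products may have different targets and distributions. Their demands may be arbitrarily small or rare, and plants may be arbitrarily large. Since every capacity is scaled by the same factor, the cost rises by that factor for every cost vector. By Fact 1, the subnetwork can be operated with a random priority list.

The factor $R$ is needed when capacities are only scaled: a product with constant demand $R$ and $R$ plants of unit capacity must keep at least $\beta_iR/(1+\epsilon)$ of them. If capacity may also be moved, small plants can be consolidated, and a condition on demands alone is enough.

**COROLLARY 1.** *Let $\epsilon,\delta\in(0,1/2]$. Suppose that the demands are independent, that $X_i\le\kappa\min_l\mu_l$ almost surely for all $i$, and that $1/2\le\beta_i\le1-\delta$. For every network $G$ and every cost vector, there is a subnetwork $H$ with*

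$$O\big(\kappa^2\epsilon^{-6}\log^2(\kappa/(\epsilon\delta))\big)$$

*plants per product such that $\mathrm{OPT}(H)\le(1+\epsilon)\,\mathrm{OPT}(G)$.*

### 3.3. Inflated Demand and Priority Rules

In the rest of this section, delete the closed plants and choose units so that $S_j\ge1$ and $X_i\le R$. We take $\epsilon\le1/10$, put $\theta=1+\epsilon$, and allow capacity $(1+10\epsilon)S$. Theorem 1 follows by rescaling $\epsilon$.

The design gives each product some primary plants and some backup plants. The backups must absorb what the primaries leave unserved, except with probability of order $\delta$. Residual demand, however, need not be concentrated around its mean.

**Example 1.** Let $n$ products with i.i.d. Bernoulli$(1/2)$ demands share one plant of capacity $n/2$. The total shortage is zero about half the time and typically of order $\sqrt n$ otherwise. It exceeds twice its mean with probability bounded away from zero. Now multiply each demand probability by $1+\epsilon$. The mean shortage becomes about $\epsilon n/2$, and the original shortage is exponentially unlikely to exceed that level.

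The example suggests planning for slightly more frequent demand. We do this in a way that extra capacity offsets exactly. Let $X_i^+$ be independent nonnegative variables defined by

$$\mathbf E\min(X_i^+,v)=\min\{v,\ \theta\,\mathbf E\min(X_i,v)\},\qquad v\ge0. \tag{1}$$

**LEMMA 1.** *Equation (1) defines a distribution on $[0,\theta R]$ with mean $\theta\mu_i$. Moreover:*

*(a) $\mathbf P(X_i^+>v)\ge\min\{1,\theta\,\mathbf P(X_i>v)\}$ for all $v\ge0$.*

*(b) $\mathbf E(X_i^+-v)^+\ge\theta\,\mathbf E(X_i-v)^+$ for all $v\ge0$.*

*(c) Under demand $X^+$, the targets $\beta$ are attainable in $(G,\theta S)$.*

The next bound does not depend on the number of products.

**LEMMA 2.** *Let $g:[0,\theta R]^I\to\mathbb R$ be nondecreasing, and suppose that changing one coordinate changes $g$ by at most $\sigma$. Then for all $t\ge0$,*

$$\mathbf P\big(g(X)>\mathbf Eg(X^+)+\sigma t\big)\le\theta^{-t}.$$

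Lemma 2 cannot be applied to the shortages of an arbitrary policy, which may reorganize the whole allocation after a small change in demand. Priority lists do not behave in this way.

**LEMMA 3.** *Fix a network, capacities and a priority list. Let $a_i(x)$ be the unmet demand of product $i$ when demand is $x$.*

*(a) Each $a_i$ is nondecreasing in $x$. Raising one demand by $\Delta$ raises $\sum_ia_i$ by at most $\Delta$.*

*(b) For fixed demands of the other products, $a_i(x)=(x_i-v)^+$ for some $v\ge0$.*

### 3.4. The Design and Its Allocation Rule

Set

$$K=\Big\lceil20R\epsilon^{-3}\log\frac R{\epsilon\delta}\Big\rceil,\qquad N=\lceil K/\epsilon\rceil,\qquad s_i=(1-\beta_i)\mu_i .$$

Thus $s_i$ is the expected shortage that product $i$ is allowed.

**Algorithm 1: Primary and Backup Plants**

1. *Plan for inflated demand.* Take a policy that attains $\beta$ in $(G,\theta S)$ under $X^+$. Let $m_{ji}$ be its expected flows.

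2. *Choose primaries.* Let $F(i)$ consist of the $N$ plants in $\Gamma(i)$ with the largest $m_{ji}$, or all of $\Gamma(i)$ if it has at most $N$ plants. Record the discarded flows
$$r_i=\sum_{j\notin F(i)}m_{ji},\qquad q_j=\sum_{i:\,j\notin F(i)}m_{ji}.$$

3. *Choose backups.* For each $i$ with $r_i>0$, choose a set $O(i)\subseteq\Gamma(i)$ of $K$ plants, which may overlap $F(i)$, so that
$$\frac1K\sum_{i:\,j\in O(i)}r_i\le q_j+3\epsilon S_j\qquad\text{for all }j. \tag{2}$$

4. *Allocate on the primary links.* Give each plant $j$ capacity $\theta S_j$ and a private dummy product with constant demand $\theta S_j$. Choose a random priority list that, under $X^+$, gives expected service at least $\theta\beta_i\mu_i-r_i$ to product $i$ and at least $q_j$ to dummy $j$. At demand $x$, use the *average* of the allocations of these lists. Let $a_i(x)$ be the unmet demand of product $i$, and let $b_j(x)$ be the amount assigned to dummy $j$.

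5. *Allocate on the backup links.* Product $i$ requests $A_i(x)=\phi_ia_i(x)$, where
$$\phi_i=\min\Big\{1,\frac{\theta r_i}{\theta s_i+r_i}\Big\}.$$
Put $B_j(x)=b_j(x)+3\epsilon S_j$. Plant $j$ offers $(1+4\epsilon)B_j(x)$ to the products it back ups, in proportion to their requests. Any amount beyond a product's demand is left unused.

The dummies protect, on average, the capacity that the discarded flows used. A backup plant may be fully occupied in a given scenario. But each product has $K$ backups, and Lemma 3 limits the influence of any one demand on them. Lemma 2 then shows that the backups almost always have enough spare capacity together, and that each is almost never oversubscribed. The two failures are both caused by high demand, so a one-sided inequality suffices. Appendix A.2 verifies that Steps 3 and 4 can be carried out and completes the proof.

## 4. The Logarithm Is Necessary

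If any plant can make any product, capacity can be pooled, and the number of links need not grow with the service level. In general networks it must grow, at almost the rate in Theorem 1.

**THEOREM 2.** *For every $\xi\in(0,1)$ there are a constant $c>0$ and a sequence of instances $(G,S,X)$, with common target $1-\delta$ and $\delta\to0$, such that:*

*(i) The demands are i.i.d. Bernoulli variables, all capacities are at least one, and the target is attainable in $(G,S)$.*

*(ii) If $H\subseteq G$ has at most $n\log^{1-\xi}(1/\delta)$ links and the target is attainable in $(H,S')$, where $S'\ge0$ is arbitrary, then*

$$S'(J)\ge\log^{c}(1/\delta)\cdot S(J).$$

These instances satisfy the hypotheses of Theorem 1 with $R=1$. On them, $O(\log(1/\delta))$ plants per product give a premium of at most 1%, while $\log^{0.99}(1/\delta)$ plants per product can give an unbounded premium.

The construction places products and plants in a high-dimensional space and links nearby pairs. The products in a ball of radius $\rho$ reach plants up to distance about $2\rho$ from its center, but only through links that point almost straight outward. A subnetwork that omits most directions reaches a slightly smaller ball. In high dimension, that ball holds far less capacity.

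## 5. Dependent Demands

The model of Lyu et al. (2019) allows any joint distribution. In that generality sparse networks can be much more expensive, even at moderate targets. In this section all unit costs equal one.

**THEOREM 3.** *(i) For every instance with $n\ge2$ products, there is a subnetwork $H_1$ with one plant per product, and a subnetwork $H_2$ with at most two, such that*

$$\mathrm{OPT}(H_1)=O(n^{1/2})\,\mathrm{OPT}(G),\qquad \mathrm{OPT}(H_2)=O(n^{1/3}\log n)\,\mathrm{OPT}(G).$$

*(ii) Fix a common target $\beta\in(0,1)$. In each of the following cases there are instances with arbitrarily large $n$, and with dependent demands in $\{0,1\}$, in which every subnetwork $H$ with at most $dn$ links satisfies*

$$\frac{\mathrm{OPT}(H)}{\mathrm{OPT}(G)}\ \ge\ \begin{cases}\Omega(n^{1/2}) & \text{for fixed } d<2\beta,\\ \Omega(n^{1/3}) & \text{for fixed } d<4\beta,\\ n^{1/4-o(1)} & \text{for } d=n^{o(1)}.\end{cases}$$

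*In these instances the target is attainable in $G$ with unit capacities.*

For targets above $3/4$, a second plant per product therefore lowers the worst-case exponent from $1/2$ to $1/3$, and a third does not lower it further. The instances in (ii) satisfy every hypothesis of Theorem 1 except independence.

## 6. Conclusion

Under independent demands that are bounded relative to plant size, every production network has a sparse subnetwork that meets all of its fill rate targets with a small percentage of extra capacity. The number of plants needed per product is governed by the service level. For a fixed premium and size ratio, its worst-case value is at most of order $\log(1/\delta)$, and no smaller power of the logarithm suffices.

The results have limits. The constants in Theorem 1 are large, so it does not explain the numerical performance of small long chains. The subnetwork depends on the targets and on the demand distributions. The lower bound is asymptotic and uses rare demands and very high targets. We do not know the best dependence on $\epsilon$, whether the square in Corollary 1 is needed, or the exact exponent in Theorem 3 for four or more plants per product.

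## Appendix. Technical Proofs

### A.1. Proofs of Lemmas 1–3

**PROOF OF LEMMA 1.** The right side of (1) is concave, nondecreasing, zero at $v=0$ and at most $v$. It equals $\theta\mu_i$ for $v\ge\theta R$. Its right derivative is therefore the survival function of a variable in $[0,\theta R]$ with mean $\theta\mu_i$.

At each $v$, this derivative equals either $1$ or $\theta\,\mathbf P(X_i>v)$, which gives (a). For (b),

$$\mathbf E(X_i^+-v)^+=\theta\mu_i-\mathbf E\min(X_i^+,v)\ge\theta\big(\mu_i-\mathbf E\min(X_i,v)\big).$$

For (c), the variable $X_i^+/\theta$ has mean $\mu_i$, and

$$\mathbf E\min(X_i^+/\theta,v)=\min\{v,\mathbf E\min(X_i,\theta v)\}\ge\mathbf E\min(X_i,v).$$

Hence $X_i^+/\theta$ precedes $X_i$ in the convex order. The function $f_U$ is concave in demand and positively homogeneous in demand and capacity jointly. By independence we may replace the demands one at a time, and we obtain

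$$\mathbf Ef_U(X^+,\theta S)=\theta\,\mathbf Ef_U(X^+/\theta,S)\ge\theta\,\mathbf Ef_U(X,S)\ge\sum_{i\in U}\beta_i\,\theta\mu_i .$$

Fact 1 now gives (c). ■

**PROOF OF LEMMA 2.** First let $\psi:[0,\theta R]\to[0,1]$ be nondecreasing, and put $p_t=\mathbf P(\psi(X_i)>t)$. The map $\psi\mapsto\log\mathbf E\,\theta^{\psi(X_i)}$ is convex, and $\psi=\int_0^1\mathbf 1[\psi>t]\,dt$. Therefore

$$\log\mathbf E\,\theta^{\psi(X_i)}\le\int_0^1\log(1+\epsilon p_t)\,dt\le\log\theta\int_0^1\min\{1,\theta p_t\}\,dt\le\log\theta\cdot\mathbf E\psi(X_i^+).$$

The second inequality uses $\log(1+\epsilon p)\le\min\{\log\theta,\epsilon p\}$ and $\epsilon\le\theta\log\theta$. The third is Lemma 1(a), which extends to closed upper intervals by taking limits. Adding a constant to $\psi$ preserves the conclusion, so it holds whenever $\psi$ is nondecreasing with oscillation at most one.

Now scale $g$ so that $\sigma=1$. Define

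$$g_l(x_1,\dots,x_l)=\mathbf Eg(x_1,\dots,x_l,X^+_{l+1},\dots,X_n^+).$$

In its last argument, $g_l$ is nondecreasing with oscillation at most one. Conditioning on $X_1,\dots,X_{l-1}$ gives

$$\mathbf E\,\theta^{g_l(X_1,\dots,X_l)}\le\mathbf E\,\theta^{g_{l-1}(X_1,\dots,X_{l-1})}.$$

Thus $\mathbf E\,\theta^{g(X)}\le\theta^{\mathbf Eg(X^+)}$, and Markov's inequality completes the proof. ■

**PROOF OF LEMMA 3.** Write $\Gamma$ and $S$ for the given network and capacities. By the max-flow min-cut theorem, the least possible total shortage is

$$h(x)=\max_{T\subseteq J}\Big\{\sum_ix_i\mathbf 1[\Gamma(i)\subseteq T]-S(T)\Big\}.$$

Each indicator is nondecreasing and supermodular in $T$. The expression in braces is therefore jointly supermodular in $(x,T)$ for $x\ge0$. Maximizing over $T$ preserves supermodularity (Topkis 1998), so $h$ is supermodular. It is also nondecreasing and 1-Lipschitz in each coordinate.

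Number the products in list order. Then

$$a_i(x)=h(x_1,\dots,x_i,0,\dots,0)-h(x_1,\dots,x_{i-1},0,\dots,0).$$

This is nondecreasing in $x_i$ by monotonicity and in the earlier coordinates by supermodularity. It does not depend on the later ones. Since $\sum_ia_i=h$, part (a) follows. As a function of $x_i$, the first term is the maximum of a constant and a line of slope one, or is itself such a line. Subtracting its value at $x_i=0$ gives (b). ■

### A.2. Proof of Theorem 1

We analyze Algorithm 1. It keeps at most $N+K=O(R\epsilon^{-4}\log(R/(\epsilon\delta)))$ links per product. We use the bounds

$$\sum_im_{ji}\le\theta S_j,\qquad r_i\le\theta R,\qquad \theta R/K\le\epsilon .$$

*Step 3 can be carried out.* Let $r_i>0$, so that $|F(i)|=N$. We define shares $p_{ji}$ that sum to one over $j$.

- If $m_{ji}\le r_i/K$ for all $j\notin F(i)$, put $p_{ji}=m_{ji}/r_i$ for those plants.
- Otherwise, put $p_{ji}=1/N$ for $j\in F(i)$. In this case every primary plant has $m_{ji}>r_i/K$, so $r_ip_{ji}\le\epsilon m_{ji}$.

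All other shares are zero. In both cases $p_{ji}\le1/K$, and

$$\sum_ir_ip_{ji}\le q_j+\epsilon\theta S_j .$$

Order the products by decreasing $r_i$. Consider variables $z_{ji}\in[0,1]$ on the links, subject to

$$\sum_jz_{ji}=K\quad\text{for each } i \text{ with } r_i>0,\qquad\sum_{i\le l}z_{ji}\le\Big\lceil K\sum_{i\le l}p_{ji}\Big\rceil\quad\text{for each } j,l .$$

The point $z=Kp$ is feasible. The constraints are indexed by two laminar families of links, so the matrix is totally unimodular and there is a 0–1 solution. Let $O(i)=\{j:z_{ji}=1\}$. Summation by parts gives

$$\sum_ir_iz_{ji}\le K\sum_ir_ip_{ji}+\max_ir_i .$$

Dividing by $K$ and using $S_j\ge1$ proves (2).

*Step 4 can be carried out.* In each scenario, take the policy of Step 1 and redirect every flow on a nonprimary link to the dummy of the plant that supplies it. The resulting policy delivers the expected amounts required in Step 4. By Fact 1, a random priority list does so as well.

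The properties in Lemma 3(a) survive averaging over lists. Hence $a_i$ is nondecreasing and $b_j$ is nonincreasing, and a change of $\Delta$ in one demand changes the vector $(a,b)$ by at most $\Delta$ in the $\ell_1$ norm. By construction,

$$\mathbf Ea_i(X^+)\le\theta s_i+r_i,\qquad\bar B_j:=\mathbf EB_j(X^+)\ge q_j+3\epsilon S_j\ge3\epsilon. \tag{3}$$

Lemma 1(a) shows that each $X_l^+$ stochastically dominates $X_l$. Applying Lemmas 3(b) and 1(b) to each list, we get

$$\mathbf Ea_i(X)\le\mathbf Ea_i(X_i,X_{-i}^+)\le\theta^{-1}\mathbf Ea_i(X^+)\le s_i+r_i/\theta. \tag{4}$$

*Capacity.* Since $b_j\le\theta S_j$, plant $j$ supplies at most

$$\theta S_j-b_j+(1+4\epsilon)(b_j+3\epsilon S_j)\le(1+4\epsilon)^2S_j\le(1+10\epsilon)S_j$$

to real products.

*Requests are almost always met.* Fix a product $i$ with $r_i>0$. Define

$$Y_j(x)=\frac1{K\bar B_j}\sum_{l:\,j\in O(l)}A_l(x),\qquad M_i(x)=\frac1K\sum_{j\in O(i)}\frac{B_j(x)}{\bar B_j}.$$

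By (3), $\mathbf EA_l(X^+)\le\theta r_l$ for every $l$. Together with (2), this gives $\mathbf EY_j(X^+)\le\theta$. Also $\mathbf EM_i(X^+)=1$.

Call $x$ *good for $i$* if $M_i(x)\ge1-\epsilon$ and $Y_j(x)\le1+2\epsilon$ for all $j\in O(i)$. If $x$ is good and $A_i(x)>0$, the backups offer product $i$ a total of

$$\sum_{j\in O(i)}(1+4\epsilon)B_j\,\frac{A_i}{K\bar B_jY_j}\ \ge\ \frac{(1+4\epsilon)(1-\epsilon)}{1+2\epsilon}\,A_i\ \ge\ A_i .$$

Let $g$ be one of the $K+1$ functions $-M_i$ and $Y_j$, $j\in O(i)$. It is nondecreasing. By (3), changing one coordinate changes it by at most $\theta R/(3\epsilon K)\le\sigma$, where $\sigma=R/(\epsilon K)$. For any fixed $x_i$ we have $g(x_i,X_{-i})\le g(X)+\sigma$. Lemma 2 therefore gives

$$\mathbf P\big(g(X)>\mathbf Eg(X^+)+\epsilon\ \big|\ X_i\big)\le\theta^{\,1-\epsilon^2K/R}.$$

Put $Z=R/(\epsilon\delta)\ge20$. Then $K+1\le22Z^4$. Since $\log\theta\ge\epsilon/2$, we also have $\theta^{-\epsilon^2K/R}\le Z^{-10}$. A union bound yields

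$$\mathbf P(X\text{ is not good for }i\mid X_i)\le22\,\theta Z^{-6}\le\epsilon\delta/2. \tag{5}$$

*The targets are met.* If $r_i=0$, then (4) bounds the expected shortage of product $i$ by $s_i$.

Suppose that $r_i>0$. In a good scenario, the shortage is at most $(1-\phi_i)a_i$. In any other scenario it is larger by at most $A_i\le\phi_iX_i$. By (4) and (5), its expectation is at most

$$(1-\phi_i)(s_i+r_i/\theta)+\phi_i\,\epsilon\delta\mu_i/2. \tag{6}$$

Recall that $s_i\ge\delta\mu_i$. If $\phi_i=1$, then (6) is at most $s_i$. If $\phi_i<1$, the first term of (6) equals $s_i-\epsilon r_i/\theta$. In this case $\phi_i\le r_i/s_i$, so the second term is at most $\epsilon r_i/2$. Again (6) is at most $s_i$. ■

### A.3. Proof of Corollary 1

We may assume $\epsilon\le1/10$. Choose units so that $\min_l\mu_l=1$, and fix an optimal profile $S$ with a feasible policy. Let $\hat c_i$ be the lowest unit cost in $\Gamma(i)$. The expected flows show that $\mathrm{OPT}(G)\ge\frac12\sum_i\hat c_i$. Put

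$$\zeta=\frac{\epsilon\delta}\kappa,\qquad\tau=\frac{\epsilon^2}{2\kappa\log(1/\zeta)}\le\epsilon .$$

Treat each plant with $0<S_j<\tau$ independently. With probability $S_j/\tau$, raise its capacity to $\tau$ and multiply its flows by $\tau/S_j$. Otherwise close it. The expected cost does not change.

Given the demands, the amount that these plants offer product $i$ is a sum of independent terms in $[0,\tau]$ with mean at most $\kappa$. By the Chernoff bound, it falls more than $\epsilon$ below its mean with probability at most $e^{-\epsilon^2/(2\kappa\tau)}=\zeta$.

Give each product a private reserve of size $\epsilon$ at its cheapest plant. Conditional on the choice of plants, its expected shortage is at most $s_i+e_i$, where $s_i=(1-\beta_i)\mu_i$, $e_i\ge0$ and $\mathbf Ee_i\le\zeta\mu_i$.

Now enlarge the reserve by $\kappa e_i/(\delta\mu_i)$. A shortage never exceeds $\kappa$, so this multiplies it by at most $(1-e_i/(\delta\mu_i))^+\le(1-e_i/s_i)^+$. The expected shortage becomes at most $(s_i+e_i)(1-e_i/s_i)^+\le s_i$.

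Each reserve has expected size at most $2\epsilon$. Hence some outcome is a feasible profile that costs at most $(1+4\epsilon)\mathrm{OPT}(G)$ and whose open plants all have capacity at least $\tau$. Apply Theorem 1 with $R=\kappa/\tau$ and rescale $\epsilon$. ■

### A.4. Proof of Theorem 2

Fix $Q\ge10$ so large that $Q/3\ge(10Q)^{1-\xi}$. All estimates below hold for sufficiently large dimension $k$. Put $\rho=Q\sqrt k$ and $\Lambda=k\rho$. Let $\mathcal B$ be the ball of radius $\rho$ centered at the origin of $\mathbb R^k$, and let $\omega$ be its volume. Then $(2Q)^k\le\omega\le(5Q)^k$. Define

$$L=\lfloor2^{k-1}\omega\rfloor,\qquad n=\lfloor2^k\Lambda^k\rfloor,\qquad p=\frac L{e^2n},\qquad\delta=e^{-L}.$$

The plants are the integer points of $[-2\rho,\Lambda+2\rho]^k$, each with capacity $k^2$. Their number is at most $e^5\Lambda^k$. We place $n$ products independently and uniformly in $[0,\Lambda]^k$, and will fix one good placement. A product at $x$ is linked to a plant at $y$ when

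$$|x-y|^2\le\rho^2+2k. \tag{7}$$

Every integer point that satisfies (7) is a plant. Demands are i.i.d. Bernoulli$(p)$. Both $\log n$ and $\log|J|$ are $O(k\log k)$.

*An expansion bound.* For $T\subseteq J$, let $V(T)$ be the set of $x\in[0,\Lambda]^k$ for which every plant satisfying (7) lies in $T$. Suppose that $V(T)$ is nonempty, and take $z=x+w$ with $x\in V(T)$ and $w\in\mathcal B$.

Round each coordinate of $z$ up or down, independently and without bias, to obtain an integer point $y=z+\eta$. Then

$$|y-x|^2\le\rho^2+2\langle w,\eta\rangle+k .$$

The variable $\langle w,\eta\rangle$ has mean zero and variance at most $\rho^2/4$. By Chebyshev's inequality, (7) fails with probability at most $Q^2/k\le1/2$. So $z$ is rounded into $T$ with probability at least $1/2$.

For each integer point $y$, the integral over all $z$ of the probability of being rounded to $y$ equals one. With the Brunn–Minkowski inequality, this gives

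$$|T|\ge\tfrac12\mathrm{vol}(V(T)+\mathcal B)\ge\tfrac12\big(\mathrm{vol}(V(T))^{1/k}+\omega^{1/k}\big)^k\ge2^{k-1}\min\{\mathrm{vol}(V(T)),\omega\}.$$

Thus $|T|<L$ implies $2^k\,\mathrm{vol}(V(T))\le2|T|$.

*Fixing the placement.* For $|T|<L$, the number $Z_T$ of products in $V(T)$ is binomial with mean at most $2|T|$. Hence $\mathbf Ee^{Z_T}\le e^{4|T|}$. Since $\sum_{t\ge1}(|J|e^{4-k^2})^t=o(1)$, with probability $1-o(1)$ we have

$$Z_T\le k^2|T|\qquad\text{whenever }|T|<L. \tag{8}$$

Let $u$ be uniform in $[-\rho,\Lambda+\rho]^k$, a cube whose volume is between $\Lambda^k$ and $e^2\Lambda^k$. Let $n_u$ be the number of products within distance $\rho$ of $u$. For each $u$, this count is binomial with mean at most $2^k\omega\le3L$, so its second moment is at most $10L^2$. By Markov's inequality, we can fix a placement that satisfies both (8) and

$$\mathbf E_u\,n_u^2\le20L^2. \tag{9}$$

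*Proof of (i).* Consider a set $U$ of at most $L$ products, and let $T=\Gamma(U)$. If $|T|<L$, then (8) gives $|U|\le k^2|T|$. Otherwise $|U|\le|T|$. By Hall's theorem, all demand can be served whenever at most $L$ products are active.

Given that one product is active, the probability that at least $L$ others are active is at most $(enp/L)^L=\delta$. The target is therefore attainable.

*Proof of (ii).* Put $d=(Q/3)^k$ and $\gamma=Q^{-2}$. Since $\log(1/\delta)=L\le(10Q)^k$, we have

$$d\ge L^{1-\xi},\qquad e^{\gamma k/4}\ge L^c,\qquad\text{where } c=\frac{\gamma}{4\log(10Q)} .$$

It suffices to show that the target is unattainable if $H$ has at most $dn$ links and $S'(J)\le e^{\gamma k/4}S(J)$.

Let $T_u$ be the set of plants within distance $(2-\gamma)\rho$ of $u$. Let $N_u\le n_u$ count the products within distance $\rho$ of $u$ whose links in $H$ all end in $T_u$.

Consider a link $(x,y)$ with $|u-x|\le\rho$ and $y\notin T_u$. Then $|u-y|^2>(4-4\gamma)\rho^2=4\rho^2-4k$. By the parallelogram law and (7),

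$$|u+y-2x|^2=2|u-x|^2+2|y-x|^2-|u-y|^2<8k .$$

So a given link excludes its product from $N_u$ only when $u$ lies in one ball of volume $(\sqrt8/Q)^k\omega$. It follows that

$$\mathbf E_uN_u\ge\frac{n\omega\,\big(1-(\sqrt8/3)^k\big)}{e^2\Lambda^k}\ge\frac L4 .$$

By (9) and the Cauchy–Schwarz inequality, $\mathbf P_u(N_u\ge L/8)\ge1/1280$. On the other hand,

$$\mathbf E_uS'(T_u)\le S'(J)\,\frac{(2-\gamma)^k\omega}{\Lambda^k}\le3e^5k^2e^{-\gamma k/4}L=o(L/k^3).$$

Hence there is a point $u$ with $N_u\ge L/8$ and $S'(T_u)\le L/k^3$.

Choose $\lceil L/k^3\rceil+1\le2L/k^3$ of the products counted by $N_u$. If all of them are active, at least one unit of demand is lost. Since $p\ge1/n$, this happens with probability at least $n^{-2L/k^3}\ge e^{-L/2}$. The targets allow a total expected shortage of only $\delta np\le Le^{-L}<e^{-L/2}$. They are therefore unattainable. ■

### A.5. Proof of Theorem 3

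*Part (i).* Take an optimal profile $S$ and choose units so that $S(J)=1$. We construct $(H,S')$ with

$$S'(\Gamma_H(U))\ge S(\Gamma(U))\qquad\text{for all }U\subseteq I. \tag{10}$$

By Hall's theorem, $(H,S')$ can then reproduce every service vector of $(G,S)$. The right side of (10) is subadditive in $U$. We may therefore partition the products, establish (10) for each part, and add the capacities. Write $g_i=S(\Gamma(i))$. A part consisting of product $i$ alone needs one link and capacity $g_i$.

For $H_1$, sample $\lceil\sqrt n\rceil$ plants independently from the distribution $S$, and give each capacity one. Link every product that is adjacent to a sampled plant to one such plant, and treat each remaining product alone. The expected total capacity is at most

$$\lceil\sqrt n\rceil+\sum_ig_ie^{-g_i\sqrt n}=O(\sqrt n).$$

For $H_2$, treat each product with $g_i\le1/n$ alone, at a total capacity of at most one. Divide the other products into at most $\lceil\log_2n\rceil$ classes of the form $g<g_i\le2g$.

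Consider a class with $n'$ products. The same sampling shows that some set of at most $\lceil(\log n)/g\rceil$ plants is adjacent to all of them. Link each product to one of these plants, called its *hub*. Put $t=\lceil(n'\log n)^{1/3}\rceil$. As long as some plant is adjacent to $t$ ungrouped products with distinct hubs, form a group from those products and link them to that plant as well.

When this process stops, give each hub the capacity $S(\Gamma(U))$, where $U$ is its set of ungrouped products. Every plant is counted fewer than $t$ times, so the total is at most $t$.

For the grouped products, add capacity $tg/\log n$ at each hub, and add $(\log n)/t$ at the common plant of each group. The total added is

$$O(t)+n'(\log n)/t^2=O(t).$$

If a set $U$ of grouped products meets $\alpha$ hubs and $\alpha'$ groups, then $|U|\le\alpha\alpha'$. Consequently

$$S(\Gamma(U))\le\min\{1,2g\alpha\alpha'\}\le2\sqrt{g\alpha\alpha'}\le\alpha\,\frac{tg}{\log n}+\alpha'\,\frac{\log n}t,$$

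which is (10). By concavity of the cube root, the sum of $t$ over all classes is $O(n^{1/3}\log n)$.

*Part (ii).* Let $P_1,\dots,P_D$ be subsets of $\{1,\dots,k\}$, each of size $k/2$, with $|P_{l'}\setminus P_l|\ge\vartheta k$ whenever $l\ne l'$. The products are the $n=q^k$ words of length $k$ over an alphabet of size $q$.

For each $l$, there is one plant of type $l$ for every assignment of letters to the positions in $P_l$. Each product is linked to the $D$ plants that agree with it. There are $D\sqrt n$ plants.

To generate demand, choose $l$ uniformly, and choose a uniform assignment $u$ of letters to the positions outside $P_l$. The $\sqrt n$ products that agree with $u$ have demand one, and all others have demand zero. The active products have distinct plants of type $l$. Unit capacities therefore serve all demand, and $\mathrm{OPT}(G)\le D\sqrt n$.

Suppose that the target is attainable in $(H,S')$ and that $H$ has at most $dn$ links. A given link has the selected type and an active product with probability $1/(D\sqrt n)$. Links of the selected type thus carry expected flow at most $d\sqrt n/D$.

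A plant of type $l'\ne l$ can be used only if it agrees with $u$ on $P_{l'}\setminus P_l$. This has probability at most $n^{-\vartheta}$. Hence

$$\beta\sqrt n\le\frac dD\sqrt n+n^{-\vartheta}S'(J),$$

and so

$$\frac{S'(J)}{\mathrm{OPT}(G)}\ge\frac{\beta-d/D}{D}\,n^{\vartheta}.$$

It remains to choose the sets.

- For $d<2\beta$, take $k=D=2$ and the two singletons. Then $\vartheta=1/2$. Let $q\to\infty$.
- For $d<4\beta$, take $D=4$ and $k=6$. Identify the positions with the pairs from $\{1,2,3,4\}$, and let $P_l$ consist of the pairs that contain $l$. Then $\vartheta=1/3$. Let $q\to\infty$.
- For $d=n^{o(1)}$, we may assume $d\ge1$. Take $q=2$ and $D=\lceil2d/\beta\rceil=2^{o(k)}$, and choose the sets independently and uniformly. Hoeffding's inequality and a union bound give a family with $\vartheta=1/4-O(\sqrt{(\log D)/k})=1/4-o(1)$. ■
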